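\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\large\bf Empirical projection schemes of finite order for nonparametric regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- A regression estimator has order $k$ if it is a sum of terms that each involve at most $k$ observations. Empirical projection schemes have order one, whereas the Tikhonov scheme couples all $n$ observations through the inverse of a Gram matrix. For a uniform random design on $[-1,1]$ and Gaussian noise of variance $0\le\sigma^2\le n$, we determine the minimax squared $L^2$ risk of estimators of order $k$, linear or not, over the unit ball of the Sobolev space $H^s$. For all $k\ge1$ and $s>0$, this risk is $n^{-e_k(s)}+(\sigma^2/n)^{2s/(2s+1)}$, up to constants depending on $k$ and $s$, with an explicit exponent $e_k(s)$. In particular, order $k$ achieves the unrestricted minimax rate at all these noise levels if and only if $k\ge 2s+\lceil s\rceil$. We also consider a known design and a finite dimensional space whose reproducing kernel has a given bound on the diagonal. There we find the exact worst-case trade-off between signal and noise errors at every order. This yields a sharp bound for the expected inverse of the Tikhonov matrix.

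\section{Introduction}

Let $I=[-1,1]$, let $\rho$ be the uniform probability measure on $I$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$. In nonparametric regression, one wishes to recover a real function $f$ from a training set $Z_i=(X_i,Y_i)$ with
\begin{equation}\label{model}
Y_i=f(X_i)+\eta_i,\qquad 1\le i\le n.
\end{equation}
The $X_i$ are i.i.d.\ with law $\rho$. The $\eta_i$ are i.i.d., centred, of variance $\sigma^2\ge0$, and independent of the $X_i$.

Bousselmi, Dupuy and Karoui \cite{BDK} compare two schemes for this problem. The first is the empirical projection
\begin{equation}\label{EP}
\widehat f(x)=\frac1n\sum_{i=1}^nY_i\,K(X_i,x),
\end{equation}
where $K$ is a Legendre Christoffel--Darboux kernel or a Sinc kernel. The second is Tikhonov regularization over a reproducing kernel Hilbert space (RKHS), which requires the inverse of a regularized random Gram matrix. The first scheme treats each observation separately, so it is simple and stable. Its drawback is that the signal itself acts as noise: the variance of \eqref{EP} does not vanish with $\sigma$. In the experiments of \cite{BDK}, it needs several times more observations than the Tikhonov scheme for a similar accuracy. See also \cite{Biau} for a recent study of this effect in a discrete setting.

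It is natural to ask whether a better kernel can remove this loss and, if not, how many observations must be allowed to interact. We say that an estimator has \emph{order $k$} if
\begin{equation}\label{order}
\widehat f=\sum_{S\subset\{1,\dots,n\},\ |S|\le k}h_S\big((Z_i)_{i\in S}\big).
\end{equation}
Here the $h_S$ are arbitrary measurable maps into $L^2(\rho)$, with finite second moments for each $f$ in the class under study. They may be nonlinear and may depend on $n$, $\sigma$, $\rho$ and the class. The scheme \eqref{EP} has order one. Gradient descent or Chebyshev iteration for the Tikhonov system, started at zero and run for $k$ steps with deterministic step sizes, has order $k$.

Without restriction on the order, the optimal squared error over a ball of $H^s(I)$ is of order $n^{-2s/(2s+1)}$ for fixed $\sigma>0$, and $n^{-2s}$ for $\sigma=0$; see \cite{Stone,KNS}. A well known way of improving \eqref{EP} is to apply it to the residuals of a pilot estimator \cite{Efromovich}. Multilevel versions of this idea reach the noiseless rate with a number of stages that grows with $n$ \cite{WW,Krieg}. Higher order $U$-statistics are used in \cite{Robins} to cancel successive error terms in the estimation of functionals. The class \eqref{order} is known in average-case complexity as the class of functions of coordinate degree $k$ \cite{Kunisky}, and lower bounds for estimation by low degree polynomials in planted models are developed in \cite{SchrammWein,SohnWein}. To our knowledge, the minimax rate of the class \eqref{order} in nonparametric regression has not been determined.

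Our first result gives this rate for every order and every smoothness. For integers $0\le r<s$, let
\begin{equation}\label{exponent}
u_r=\frac{r+1}{2s+1-r},\qquad a_r=k-(k-2r)u_r,\qquad\text{and set}\qquad e_k(s)=\min\Big\{2s,\ \min_{0\le r<s}a_r\Big\}.
\end{equation}
For Gaussian noise with $0\le\sigma^2\le n$ and for $n\ge k$, we prove in Theorem~\ref{Thm1} that
\[
\inf_{\widehat f\text{ of order }k}\ \sup_{\|f\|_{H^s}\le1}\E\|\widehat f-f\|^2\ \asymp\ n^{-e_k(s)}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{2s}{2s+1}}.
\]
The constants depend only on $k$ and $s$, and there is no logarithmic factor. Since $e_1(s)=2s/(2s+1)$, no choice of kernel in \eqref{EP} gives a better rate on exact data than on data with unit noise. On the other hand, $e_k(s)=2s$ if and only if
\[
k\ \ge\ 2s+\lceil s\rceil .
\]
Thus an order independent of $n$ is enough to match the rate of every estimator, and for integer $s$ the least such order is $3s$. The optimal scheme is explicit. It uses piecewise Legendre kernels and Lagrange interpolation at well separated points, and it inverts no Gram matrix.

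In the second part, we assume that $f$ lies in a finite dimensional space whose kernel in $L^2(\rho)$ satisfies $K(x,x)\le L$, with $L>1$. Here $\rho$ may be any known design. Theorem~\ref{Thm2} shows that a single histogram cell of mass $1/L$ is the hardest such space, at every order and every sample size. For $\sigma=0$, the worst-case minimax risk of order $k$ over the unit ball is exactly
\[
\Big(\sum_{j=0}^k\binom nj(L-1)^{-j}\Big)^{-1}.
\]
The case $k=n$ gives a sharp inequality for the Tikhonov scheme, valid for every $n$ and every $\lambda>0$.

Section~\ref{prelim} collects some facts on piecewise Legendre kernels and $U$-statistics. Section~\ref{sobolev} contains the construction of the scheme, its error analysis and the matching lower bound. Section~\ref{finite} treats finite dimensional spaces, Tikhonov regularization and bandlimited functions. Section~\ref{examples} gives numerical values of our formulas.

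\section{Mathematical preliminaries}\label{prelim}

We write $[q]=\{1,\dots,q\}$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$ and on the orders and polynomial degrees involved. The space $H^s(I)$ consists of the restrictions to $I$ of the functions of $H^s(\mathbb R)$, with the quotient norm.

\subsection{Piecewise Legendre kernels}

For $\ell\ge0$, divide $I$ into $2^\ell$ equal intervals, called the cells of generation $\ell$. Let $\mathcal P^d_\ell$ be the space of functions that are polynomials of degree less than $d$ on each cell, with $\mathcal P^0_\ell=\{0\}$. For $d\ge1$, let
\[
W^d_{-1}=\mathcal P^d_0,\qquad W^d_\ell=\mathcal P^d_{\ell+1}\ominus\mathcal P^d_\ell,\quad \ell\ge0.
\]
These are the multiwavelet spaces of \cite{Alpert}, and their orthogonal sum is $L^2(\rho)$. We denote by $\Delta^d_\ell$ both the orthogonal projection on $W^d_\ell$ and its kernel. For $\ell\ge0$, this kernel is a difference of rescaled Legendre Christoffel--Darboux kernels. By scaling and orthogonality,
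\begin{equation}\label{kernelbound}
\|\Delta^d_\ell(\cdot,x)\|^2\lesssim2^\ell,\qquad \dist(g,\mathcal P^d_\ell)^2=\sum_{\ell'\ge\ell}\|\Delta^d_{\ell'}g\|^2 .
\end{equation}
Let $F\in L^2(\mathbb R)$ extend $f$. Split its Fourier transform $\mathcal FF$ at $|\xi|=2^\ell$, and apply the Poincar\'e inequality of order $d$ to the low frequency part on each cell. This gives
\begin{equation}\label{jackson}
\dist(f,\mathcal P^d_\ell)^2\lesssim\int_{\mathbb R}\min(1,2^{-\ell}|\xi|)^{2d}\,|\mathcal FF(\xi)|^2\,d\xi .
\end{equation}
Consequently,
\begin{equation}\label{approx}
\dist(f,\mathcal P^d_\ell)\lesssim2^{-\ell\min(d,s)}\|f\|_{H^s}\quad(d\ge0),\qquad
\sum_{\ell\ge-1}2^{2\ell s}\|\Delta^d_\ell f\|^2\lesssim\|f\|^2_{H^s}\quad(d>s).
\end{equation}

\subsection{Hilbert space valued $U$-statistics}

Let $h$ be a square integrable function of $k$ observations, with values in a separable Hilbert space. Let $U_nh$ be the average of $h(Z_{i_1},\dots,Z_{i_k})$ over all ordered $k$-tuples of distinct indices in $[n]$. For $A\subset[k]$, let $h_A$ be the function obtained by integrating out the variables outside $A$. Let $\pi_A=\prod_{a\in A}(\mathrm{Id}-\E_a)$, where $\E_a$ integrates the variable $a$. Hoeffding's decomposition \cite{Hoeffding} is the orthogonal expansion $h=\sum_A\pi_Ah_A$. For symmetric $h$, it gives
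\[
\E\|U_nh\|^2=\sum_{j=0}^k\binom kj^2\binom nj^{-1}\E\|\pi_{[j]}h_{[j]}\|^2 .
\]
We use two consequences. For a function $G$ of $j$ variables, put $U_n^\circ G=U_n(\pi_{[j]}G)$, with $U_n^\circ G=G$ if $j=0$. Centring and symmetrization are contractions, so
\begin{equation}\label{U1}
\E\|U^\circ_nG\|^2\le\binom nj^{-1}\E\|G\|^2 .
\end{equation}
Next, for $k\le m\le n$ the ratio $\binom nj/\binom mj$ is nondecreasing in $j$, so
\begin{equation}\label{U2}
\E\|U_mh\|^2\le\binom nk\binom mk^{-1}\E\|U_nh\|^2 .
\end{equation}
Averaging \eqref{order} over the permutations of the sample does not increase the risk. In lower bounds, we may therefore assume that $\widehat f=U_nh$ with $h$ symmetric. Then \eqref{U2} with $m=k$ gives $\E\|h\|^2\le\binom nk\E\|\widehat f\|^2$. Hence $h$ is square integrable under any prior for which $\widehat f$ is.

\section{Nonparametric regression by empirical projection operators of order $k$}\label{sobolev}

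\subsection{The scheme and its error analysis}

We first build an unbiased estimator of one multiwavelet component of $f$ from $q$ observations. Fix $q,d\ge1$, and fix disjoint closed intervals $I_2,\dots,I_q$ of positive length in $(-1,1)$. For a cell $\omega$ of generation $\ell\ge0$, let $\omega_a$ be the image of $I_a$ under the increasing affine map of $I$ onto $\omega$. Put
\[
K_{\omega,a}(x,t)=\mathbf 1_{\omega_a}(t)\sum_{m<d}p_m(x)p_m(t),\qquad x\in\omega,
\]
where the $p_m$ are the orthonormal polynomials of $L^2(\omega_a,\rho)$. Then $|K_{\omega,a}|\lesssim2^\ell$, and
\begin{equation}\label{reproduce}
\int K_{\omega,a}(x,t)P(t)\,d\rho(t)=P(x)\qquad\text{for all }x\in\omega\text{ and }\deg P<d .
\end{equation}
For $z_a=(x_a,y_a)$, let $\omega$ be the cell containing $x_1$, and define
\begin{equation}\label{block}
T(z_1,\dots,z_q)=\Delta^{qd}_\ell(\cdot,x_1)\,\prod_{a=2}^qK_{\omega,a}(x_1,x_a)\,\Big(y_1-\sum_{a=2}^qy_a\Lambda_a(x_1)\Big)\ \in W^{qd}_\ell .
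\end{equation}
Here $\Lambda_2,\dots,\Lambda_q$ are the Lagrange basis polynomials of the nodes $x_2,\dots,x_q$, and $T=0$ unless $x_a\in\omega_a$ for all $a\ge2$. For $q=1$, this is the summand of an ordinary empirical projection. We write $Tg$ and $T_Ag$ for $T$ and $T_A$ when the responses are $y_a=g(x_a)$.

\begin{lemma}\label{Lem1}
Let the $(X_a,Y_a)$ be independent copies of a pair $(X,Y)$ with $X\sim\rho$ and $\E Y^2<\infty$.
\begin{enumerate}
\item[(a)] $\E T=\Delta^{qd}_\ell f$, where $f(x)=\E(Y\mid X=x)$.
\item[(b)] $\E\|T_A\|^2\lesssim2^{\ell|A|}\,\E Y^2$ for every nonempty $A\subset[q]$.
\item[(c)] $Tg=0$ for $g\in\mathcal P^{q-1}_\ell$.
\item[(d)] $T_Ag=0$ for $g\in\mathcal P^d_\ell$ and every $A\ne[q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{reproduce} with $P=1$, the term containing $y_1$ has mean $\Delta^{qd}_\ell f$. In each other term, for fixed $z_2,\dots,z_q$, the factor multiplying $\Delta^{qd}_\ell(\cdot,x_1)$ belongs to $\mathcal P^{qd}_\ell$ as a function of $x_1$. The integral in $x_1$ is therefore zero.

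(b) The intervals $\omega_a$ are separated by a fixed fraction of the length of $\omega$, so the $\Lambda_a$ are bounded on $\omega$. By \eqref{kernelbound},
\[
\|T\|\lesssim2^{\ell(q-1/2)}\sum_\omega\mathbf 1\{x_1,\dots,x_q\in\omega\}\sum_{a=1}^q|y_a| .
\]
Integrating out the variables outside $A$, we get
\[
\|T_A\|\lesssim2^{\ell(|A|-1/2)}\sum_\omega\mathbf 1\{x_a\in\omega\text{ for all }a\in A\}\Big(\sum_{a\in A}|y_a|+\E\big(|Y|\,\big|\,X\in\omega\big)\Big).
\]
Hence $\E\|T_A\|^2\lesssim2^{\ell(|A|-1)}\sum_\omega\E(Y^2\mid X\in\omega)=2^{\ell|A|}\E Y^2$.

(c) Interpolation at $q-1$ nodes reproduces the polynomials of degree less than $q-1$.

(d) It suffices to show that the integral of $Tg$ in any one variable is zero. As a function of $x_1$, the factor multiplying $\Delta_\ell^{qd}(\cdot,x_1)$ has degree at most $(q-1)(d-1)+\max(d-1,q-2)<qd$ on each cell. This settles the variable $x_1$. For $a\ge2$, write the interpolation error in \eqref{block} with a divided difference, as
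\[
g[x_1,\dots,x_q]\prod_{b=2}^q(x_1-x_b).
\]
This is a polynomial in $x_a$ of degree at most $d-q+1<d$, and it vanishes at $x_a=x_1$. By \eqref{reproduce}, its integral against $K_{\omega,a}(x_1,x_a)$ is zero.
\end{proof}

Property (d) is the main point of the construction. The full kernel annihilates only polynomials of degree less than $q-1$, but all its proper marginals annihilate polynomials of any prescribed degree.

We now define the estimator. Fix an integer $D\ge1$ and cut-offs $1\le M_j\le M_*\le n$, for $0\le j<k$. Put $d_j=(k-j)!\,D$ for $0\le j\le k$, and $\Delta_{j,\ell}=\Delta^{d_j}_\ell$. For $\ell\ge0$, let $T^{j,\ell}$ be the kernel \eqref{block} with $q=k-j$ and $d=d_{j+1}$, so that $qd=d_j$. For $\ell=-1$, let $T^{j,-1}=\Delta_{j,-1}(\cdot,x_1)y_1$, regarded as a function of $k-j$ variables. It satisfies (a) and (b) of Lemma~\ref{Lem1}. Set
\[
T^j=\sum_{\ell\ge-1,\ 2^\ell\le M_j}T^{j,\ell},\qquad \Pi_j=\sum_{\ell\ge-1,\ 2^\ell\le M_j}\Delta_{j,\ell}.
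\]
Define linear operators $R_i:L^2(\rho)\to L^2(\rho^{\otimes i};L^2(\rho))$ by $R_0=\mathrm{Id}$ and, for $1\le i\le k$,
\begin{equation}\label{recursion}
(R_ig)(x_1,\dots,x_i)=-\sum_{j<i}\ \sum_{A\subset[k-j],\ |A|=i-j}R_j\big[T^j_Ag(x_{j+1},\dots,x_i)\big](x_1,\dots,x_j).
\end{equation}
The \emph{empirical projection of order $k$} is
\begin{equation}\label{scheme}
\widehat f_{k,n}=\sum_{j=0}^{k-1}U_nh^j,\qquad h^j(z_1,\dots,z_k)=\Big(\pi_{[j]}R_j\big[T^j(z_{j+1},\dots,z_k)\big]\Big)(x_1,\dots,x_j).
\end{equation}
In these formulas, $R_j$ acts on a finite dimensional space, on a basis of which we fix versions. The centring $\pi_{[j]}$ involves only $\rho$. Thus $\widehat f_{k,n}$ is an estimator of order $k$, linear in the $Y_i$. Its $j$-th term estimates and removes the low frequency part of the $j$-th Hoeffding component of the error left by the preceding terms.

\begin{lemma}\label{Lem2}
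For $0\le i<k$ and $g\in L^2(\rho)$, we have
\[
\E\|R_ig\|^2\lesssim\sum_{\ell\ge-1}\min(2^\ell,M_*)^i\,\|\Delta_{i,\ell}g\|^2 .
\]
\end{lemma}

\begin{proof}
For $i=0$, this is Parseval's equality. Let $i\ge1$, and assume the result for all $j<i$. Since $T^{j,\ell}$ takes its values in the range of $\Delta_{j,\ell}$, the result for $j$ implies
\begin{equation}\label{step}
\E\|R_jT^j_A\|^2\lesssim\sum_{2^\ell\le M_j}2^{\ell j}\,\E\|T^{j,\ell}_A\|^2
\end{equation}
for any square integrable responses. In \eqref{recursion}, we have $|A|=i-j<k-j$ and $d_i\le d_{j+1}$. By Lemma~\ref{Lem1}(d), $T^{j,\ell}_A$ vanishes on $\mathcal P^{d_i}_\ell$ for $\ell\ge0$. Lemma~\ref{Lem1}(b) and \eqref{kernelbound} then give
\[
\E\|T^{j,\ell}_Ag\|^2\lesssim2^{\ell(i-j)}\sum_{\ell'\ge\ell}\|\Delta_{i,\ell'}g\|^2 .
\]
This also holds for $\ell=-1$, where the last sum is $\|g\|^2$. Therefore
\[
\E\|R_ig\|^2\lesssim\sum_{\ell'\ge-1}\|\Delta_{i,\ell'}g\|^2\sum_{\ell\le\ell',\ 2^\ell\le M_*}2^{\ell i},
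\]
and the inner sum is geometric.
\end{proof}

\begin{proposition}\label{Prop1}
For every $f\in L^2(\rho)$ and $n\ge k$, we have
\begin{align*}
\E\|\widehat f_{k,n}-f\|^2\lesssim{}&\frac{\sigma^2M_*}{n}+\frac{\|f\|^2}{n^k}
+\sum_{j=0}^{k-1}\ \sum_{2^\ell>M_j}\Big(\frac{\min(2^\ell,M_*)}{n}\Big)^j\|\Delta_{j,\ell}f\|^2\\
&+\sum_{j=0}^{k-1}\ \sum_{1\le2^\ell\le M_j}\Big(\frac{2^\ell}{n}\Big)^k\dist\big(f,\mathcal P^{k-1-j}_\ell\big)^2 .
\end{align*}
\end{proposition}

\begin{proof}
By linearity, $T^j=T^jf+T^j\eta$, where $T^j\eta$ is the kernel with responses $\eta_a$. By Lemma~\ref{Lem1}(a), these two terms have means $\Pi_jf$ and $0$. Hoeffding's decomposition of $T^j$ gives
\[
U_nh^j=U_n^\circ R_j\Pi_jf+\sum_{A\ne\emptyset}U_n^\circ R_jT^j_Af+\sum_{A\ne\emptyset}U^\circ_nR_jT^j_A\eta .
\]
We sum over $j$. By \eqref{recursion}, the middle terms add up to $-\sum_{i=1}^kU_n^\circ R_if$. Since $f=U_n^\circ R_0f$, we obtain
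\begin{equation}\label{identity}
f-\widehat f_{k,n}=\sum_{j=0}^{k-1}U_n^\circ R_j(f-\Pi_jf)+U_n^\circ R_kf-\sum_{j=0}^{k-1}\sum_{A\ne\emptyset}U_n^\circ R_jT^j_A\eta .
\end{equation}
We apply \eqref{U1} to each term. By Lemma~\ref{Lem2}, the first sum gives the first double sum of the statement. For $R_kf$, only $A=[k-j]$ occurs in \eqref{recursion}. Inequality \eqref{step} now holds for every $j<k$, and together with Lemma~\ref{Lem1}(b),(c) it gives
\[
\E\|R_kf\|^2\lesssim\|f\|^2+\sum_{j<k}\ \sum_{1\le2^\ell\le M_j}2^{\ell k}\dist\big(f,\mathcal P^{k-1-j}_\ell\big)^2 .
\]
Finally, by \eqref{step} and Lemma~\ref{Lem1}(b), each noise term in \eqref{identity} has second moment at most a constant times $\sigma^2(M_*/n)^{j+|A|}\le\sigma^2M_*/n$.
\end{proof}

\subsection{A lower bound for all estimators of order $k$}

We construct a random variable that is correlated with $f$ and orthogonal to every statistic of order $k$. Dual certificates of this general kind are used for low degree polynomials in \cite{SohnWein}. Ours comes from the integration by parts behind the van Trees inequality \cite{GillLevit}, performed in a direction that depends on the design. Let $\mathcal R_k$ denote the infimum of $\sup_{\|f\|_{H^s}\le1}\E\|\widehat f-f\|^2$ over the estimators of order $k$.

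\begin{lemma}\label{Lem3}
There is an absolute constant $C_0\ge2$ such that, for $n\ge k$, any integer $0\le r<k$ and any $M\ge C_0$,
\begin{equation}\label{low1}
\mathcal R_k\gtrsim\Big[M^{2s}\sum_{j=0}^{k-1-r}\Big(\frac nM\Big)^j+M^{2r}\Big(\frac nM\Big)^k\Big]^{-1}.
\end{equation}
If the noise is Gaussian and $\sigma>0$, then every estimator, of any order, has maximal risk at least a constant times
\begin{equation}\label{low2}
\big[M^{2s}+n/(\sigma^2M)\big]^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The prior.} Let $\nu=k-r\ge1$ and $\mathbf i=\sqrt{-1}$. For integers $|l|\le M/2$ and $1\le m\le\nu$, put
\[
t_l=\frac{l+\mathbf i}{M},\qquad g_{l,m}(x)=\big(M(t_l-x)\big)^{-m}.
\]
The Fourier transform of $(\mathbf i-x)^{-m}$ is bounded by a constant times $|\xi|^{m-1}e^{-|\xi|}$. By Plancherel's equality, for any coefficients $c_l$,
\[
\Big\|\sum_lc_lg_{l,m}\Big\|^2_{H^s(\mathbb R)}\lesssim M^{2s-1}\int_{\mathbb R}e^{-|\xi|}\Big|\sum_lc_le^{-\mathbf il\xi}\Big|^2d\xi\lesssim M^{2s-1}\sum_l|c_l|^2 .
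\]
Let $(\phi_\alpha)$ be the finite family formed by the functions $\delta M^{-s}\operatorname{Re}g_{l,m}$, $\delta M^{-s}\operatorname{Im}g_{l,m}$ and $\delta x^m$ $(0\le m\le r)$. Write $f_v=\sum_\alpha v_\alpha\phi_\alpha$ for a real or complex vector $v$. For a small $\delta=\delta(k,s)>0$, we have $\|f_\theta\|_{H^s}\le1$ whenever all $\theta_\alpha\in[-1,1]$.

We take $f=f_\theta$, where the $\theta_\alpha$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Their joint density $p$ is $C^1$ and compactly supported. The scores $\zeta_\alpha=-\partial_\alpha p/p$ are independent and centred, and they satisfy $\E\zeta_\alpha^2=\pi^2$ and $\E(f_\theta\zeta_\alpha)=\phi_\alpha$. Let $\widehat f=U_nh$ have finite maximal risk. By Section~\ref{prelim}, $h$ is square integrable under this prior.

\emph{The certificate.} Fix $l$ and write $t=t_l$. The number $\beta=\E(t-X)^{-1}=\frac12\log\frac{t+1}{t-1}$ is bounded by an absolute constant. Put
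\[
b(x)=\frac1{t-x}-\beta,\qquad a(x)=1-\beta(t-x).
\]
Then $\E b(X)=0$, $\E|b(X)|^2\le\pi M/2$, and
\begin{equation}\label{factor}
a(x)-(t-x)\,b(X_i)=\frac{x-X_i}{t-X_i}.
\end{equation}
For $0\le j\le k$, let
\[
w_j(x)=(-1)^jM^{-\nu}a(x)^{k-j}(t-x)^{j-\nu}.
\]
This is a combination, with bounded coefficients, of the functions $M^{-\nu}(t-x)^{m-\nu}$, $j\le m\le k$. For $m<\nu$, such a function equals $M^{-m}g_{l,\nu-m}$. For $m\ge\nu$, it is a polynomial of degree at most $r$ with coefficients $O(M^{-\nu})$. Hence $w_j=f_{v_j}$ for a complex vector $v_j$ with
\[
|v_j|^2\lesssim M^{2s-2j}\,\mathbf 1\{j<\nu\}+M^{-2\nu}.
\]
Define
\[
v(\mathbf X)=\sum_{A\subset[n],\ |A|\le k}v_{|A|}\prod_{i\in A}b(X_i),\qquad \Xi=\sum_\alpha\zeta_\alpha\,v(\mathbf X)_\alpha .
\]
The products indexed by distinct sets $A$ are orthogonal. Therefore $\E(f_\theta\Xi)=w_0$, and
\begin{equation}\label{cost}
\E|\Xi|^2\lesssim\sum_{j=0}^k(nM)^j|v_j|^2\lesssim\Gamma,
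\end{equation}
where $\Gamma$ is the bracket in \eqref{low1}.

\emph{Orthogonality.} Let $|S|=k$ and $v^S=\E(v(\mathbf X)\mid X_i,\ i\in S)$. Only the sets $A\subset S$ contribute to $v^S$, so \eqref{factor} gives
\[
f_{v^S}(x)=M^{-\nu}(t-x)^{-\nu}\prod_{i\in S}\frac{x-X_i}{t-X_i}.
\]
This function vanishes at every $X_i$, $i\in S$. Fix $(X_i,\eta_i)_{i\in S}$, and let $v'$ be the real or the imaginary part of $v^S$. The data $Z_S=(Z_i)_{i\in S}$ do not change when $\theta$ moves in the direction $v'$. Integrating first along the lines in that direction, we get
\[
\int h(Z_S)\,\partial_{v'}p(\theta)\,d\theta=0 .
\]
Fubini's theorem applies almost surely, by the Cauchy--Schwarz inequality. It follows that $\E(h(Z_S)\Xi)=0$, and hence
\[
\E\big((f_\theta-\widehat f)\,\Xi\big)=w_0 .
\]

\emph{Conclusion.} Let $J_l=[l/M,(l+1)/M]\subset I$. On $J_l$ we have $|M(t-x)|\le\sqrt2$, and $|a(x)|\ge1/2$ if $C_0$ is large enough. Thus $|w_0|\gtrsim1$ there. By the Cauchy--Schwarz inequality and \eqref{cost},
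\[
\frac1M\lesssim\int_{J_l}|w_0|^2d\rho\lesssim\Gamma\ \E\int_{J_l}|f_\theta-\widehat f|^2d\rho .
\]
Summing over the at least $M-1$ values of $l$ proves \eqref{low1}.

The bound \eqref{low2} is the usual van Trees argument. Take $\phi_\alpha=\delta M^{-s}\operatorname{Im}g_{l,1}$ and $\Xi=\zeta_\alpha-\sigma^{-2}\sum_i\phi_\alpha(X_i)\eta_i$. Then $-\Xi$ is the logarithmic derivative in $\theta_\alpha$ of the joint density of $\theta$ and the data. So $\E((f_\theta-\widehat f)\Xi)=\phi_\alpha$ for every square integrable estimator. Moreover, $\E\Xi^2\lesssim1+n\sigma^{-2}M^{-2s-1}$ and $|\phi_\alpha|\gtrsim M^{-s}$ on $J_l$. We conclude by summing over $l$ as before.
\end{proof}

\subsection{The minimax rate}

\begin{theorem}\label{Thm1}
Let $s>0$, $n\ge k\ge1$ and $0\le\sigma^2\le n$. In the model \eqref{model}, with uniform design and Gaussian noise,
\[
\mathcal R_k\asymp n^{-e_k(s)}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{2s}{2s+1}},
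\]
where $e_k(s)$ is given by \eqref{exponent} and the constants depend only on $k$ and $s$. The upper bound is achieved by \eqref{scheme}, with cut-offs depending on $k,s,\sigma,n$, for any centred noise of variance $\sigma^2$. Moreover, $e_k(s)=2s$ if and only if $k\ge2s+\lceil s\rceil$.
\end{theorem}

\begin{proof}
For $r<s$, we have $0<u_r<1$. The number $N_r=n^{u_r}$ satisfies
\begin{equation}\label{balance}
\Big(\frac{N_r}{n}\Big)^kN_r^{-2r}=\Big(\frac{N_r}{n}\Big)^{k-1-r}N_r^{-2s}=n^{-a_r}.
\end{equation}
For $r\ge s$, we set $N_r=n$. Note that $e_k(s)\le a_0<k$.

\emph{Lower bound.} For $r<\min(s,k)$, inequality \eqref{low1} with $M=C_0N_r$ gives $\mathcal R_k\gtrsim n^{-a_r}$. The indices $k\le r<s$ play no role in \eqref{exponent}, since they give $a_r>k$. The choice $r=0$, $M=C_0n$ gives $\mathcal R_k\gtrsim n^{-2s}$. For $\sigma>0$, inequality \eqref{low2} with $M=C_0(n/\sigma^2)^{1/(2s+1)}$ gives the remaining term.

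\emph{Upper bound.} We apply Proposition~\ref{Prop1} with $D=\lfloor s\rfloor+1$ and
\[
M_*=\min\big\{n,\ (n/\sigma^2)^{1/(2s+1)}\big\},\qquad M_j=\min\{N_{k-1-j},\ M_*\},
\]
where $M_*=n$ if $\sigma=0$. Then
\[
\frac{\sigma^2M_*}{n}\le M_*^{-2s}=\max\Big\{n^{-2s},\ \Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+1}}\Big\},
\]
so the first two terms of Proposition~\ref{Prop1} have the required size. Fix $j$ and put $r=k-1-j$. By \eqref{approx}, the contribution of $j$ to the first double sum is at most a constant times
\[
\sup_{M>M_j}\Big(\frac{\min(M,M_*)}{n}\Big)^jM^{-2s}.
\]
For $M\ge M_*$, this expression is at most $M_*^{-2s}$. If $M_j<M_*$, then $r<s$ and $M_j=N_r$. On $[N_r,M_*]$ the expression is a power function of $M$, so it is largest at an endpoint. By \eqref{balance}, it is at most $\max(n^{-a_r},M_*^{-2s})$.

Again by \eqref{approx}, the contribution of $j$ to the second double sum is at most a constant times
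\[
\sum_{1\le2^\ell\le N_r}\Big(\frac{2^\ell}{n}\Big)^k2^{-2\ell\min(r,s)}\lesssim\frac{\log(2n)}{n^k}+\Big(\frac{N_r}{n}\Big)^kN_r^{-2\min(r,s)}.
\]
The first term is $O(n^{-e_k(s)})$ because $e_k(s)<k$. The second is $n^{-a_r}$ if $r<s$, and $n^{-2s}$ otherwise. This proves the upper bound.

Finally, \eqref{balance} shows that $a_r=2s-(1-u_r)(2s+r+1-k)$. Hence $e_k(s)=2s$ if and only if $k\ge2s+r+1$ for every integer $0\le r<s$. The largest such $r$ is $\lceil s\rceil-1$.
\end{proof}

\begin{remark}
Every estimator has maximal risk $\gtrsim n^{-2s}$. Indeed, among $2n$ disjoint bumps of height $\asymp n^{-s}$ with random signs, at least half contain no design point. Together with \eqref{low2} and Theorem~\ref{Thm1}, this recovers the unrestricted minimax rate $n^{-2s}+(\sigma^2/n)^{2s/(2s+1)}$. Thus $\lceil2s\rceil+\lceil s\rceil$ is the least order that achieves this rate for all $0\le\sigma^2\le n$. If $\sigma^2=n^{-\gamma}$ with $\gamma\ge0$, order $k$ achieves it exactly when $e_k(s)\ge2s\min\{1,(1+\gamma)/(2s+1)\}$.
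\end{remark}

\begin{remark}
Theorem~\ref{Thm1} concerns one variable, a known design and a fixed order. The order measures the interaction between observations, and we make no claim on the running time of \eqref{scheme}.
\end{remark}

\section{Regression over a finite dimensional RKHS and Tikhonov regularization}\label{finite}

In this section, $\rho$ is any known probability measure. Let $V\subset L^2(\rho)$ have dimension $N$, and let $\varphi=(\varphi_1,\dots,\varphi_N)^T$ be an orthonormal basis. We assume that the reproducing kernel $K(x,y)=\varphi(x)^T\varphi(y)$ satisfies
\begin{equation}\label{leverage}
K(x,x)\le L\quad\text{for all }x,\qquad\text{with }L>1 .
\end{equation}
For the uniform design, one can take $L=N^2$ for the Legendre kernel, and $L=N$ for the Dirichlet kernel, which is the periodic Sinc kernel. Another example is the \emph{one-cell space}, spanned by $\sqrt L\,\mathbf 1_E$ with $\rho(E)=1/L$.

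Let $p=1/L$, let $\varepsilon_1,\dots,\varepsilon_n$ be independent Bernoulli variables with mean $p$, and let $B=\sum_i\varepsilon_i$. Put $A_i=p\,\varphi(X_i)\varphi(X_i)^T$ and $D_i=A_i-pI_N$. For $S\subset[n]$, let $D_S$ be the average of the products of the $D_i$, $i\in S$, over all orderings, with $D_\emptyset=I_N$. Every real function $G$ on $\{0,1\}^n$ has a unique expansion $G=\sum_SG_S\prod_{i\in S}(\varepsilon_i-p)$. We associate with it the symmetric random matrix $\widetilde G=\sum_SG_SD_S$.

\begin{lemma}\label{Lem4}
Under \eqref{leverage}, we have $\E\widetilde G^2\preceq\E\big(G(\varepsilon)^2\big)I_N$.
\end{lemma}

\begin{proof}
We have $\E A_i=pI_N$ and $A_i^2\preceq A_i$. Hence $\E D_i=0$ and $\E D_i^2\preceq p(1-p)I_N$. By successive conditioning, $\E|D_{i_1}\cdots D_{i_m}u|^2\le(p(1-p))^m|u|^2$ for distinct indices and any $u\in\mathbb R^N$. By convexity, the same bound holds for $D_Su$ with $m=|S|$. If $S\ne S'$, some index occurs exactly once in each term of $D_SD_{S'}$, so $\E D_SD_{S'}=0$. Therefore $\E|\widetilde Gu|^2\le\sum_SG_S^2(p(1-p))^{|S|}|u|^2=\E(G^2)|u|^2$.
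\end{proof}

For a polynomial $Q$ of degree less than $k$, let $G_i=Q(1+\sum_{j\ne i}\varepsilon_j)$, and define
\[
\widehat f_Q(x)=\frac1L\sum_{i=1}^nY_i\,\varphi(x)^T\widetilde G_i\,\varphi(X_i),\qquad
b(Q)=\E\big(1-BQ(B)\big)^2,\qquad v(Q)=\frac1L\E\big(BQ(B)^2\big).
\]
The estimator $\widehat f_Q$ has order $k$. The constant $Q=L/n$ gives the empirical projection \eqref{EP}.

\begin{theorem}\label{Thm2}
Let $1\le k\le n$ and $L>1$.
\begin{enumerate}
\item[(a)] For every $(\rho,V)$ satisfying \eqref{leverage}, every $Q$ of degree less than $k$ and every $f\in V$,
\[
\E\|\widehat f_Q-f\|^2\le b(Q)\,\|f\|^2+v(Q)\,N\sigma^2 .
\]
\item[(b)] Let $V$ be the one-cell space, and let the noise be Gaussian with $\sigma>0$. Suppose that an estimator of order $k$ satisfies $\E\|\widehat f-f\|^2\le b\|f\|^2+v\sigma^2$ for all $f\in V$. Then $b\ge b(Q)$ and $v\ge v(Q)$ for some $Q$ of degree less than $k$.
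\item[(c)] For $\sigma=0$, with the maximum taken over all $(\rho,V)$ satisfying \eqref{leverage},
\begin{equation}\label{exact}
\max_{(\rho,V)}\ \inf_{\widehat f\text{ of order }k}\ \sup_{f\in V,\ \|f\|\le1}\E\|\widehat f-f\|^2=\Big(\sum_{j=0}^k\binom nj(L-1)^{-j}\Big)^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By symmetry, $G_i=\sum_{S\not\ni i}\gamma_{|S|}\prod_{j\in S}(\varepsilon_j-p)$, with coefficients $\gamma_m$ that do not depend on $i$. Since $\sum_{i\in S}D_{S\setminus\{i\}}D_i=|S|D_S$, we have
\[
\sum_i\widetilde G_iA_i=\sum_S\big(|S|\gamma_{|S|-1}+p(n-|S|)\gamma_{|S|}\big)D_S,
\]
where $\gamma_{-1}=\gamma_n=0$. The scalar function $\sum_iG_i\varepsilon_i=BQ(B)$ has the same coefficients. Thus, with $H=1-BQ(B)$,
\begin{equation}\label{lift}
I_N-\sum_i\widetilde G_iA_i=\widetilde H .
\end{equation}
If $f=\varphi^T\theta$, the coefficient vector of $f-\widehat f_Q$ is $\widetilde H\theta-p\sum_i\eta_i\widetilde G_i\varphi(X_i)$. These $n+1$ terms are orthogonal. By Lemma~\ref{Lem4}, the first has second moment at most $b(Q)|\theta|^2$. Since $\widetilde G_i$ is independent of $X_i$, the others contribute
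\[
\sigma^2p^2\sum_i\E\operatorname{Tr}\widetilde G_i^2\le N\sigma^2p\sum_i\E(\varepsilon_iG_i^2)=v(Q)N\sigma^2 .
\]

(b) Write $f=\theta\varphi$ with $\varphi=\sqrt L\,\mathbf 1_E$, and let $\varepsilon_i=\mathbf 1_E(X_i)$. Give $\theta$ the prior $\mathcal N(0,\tau)$. We may assume that $\widehat\theta=\langle\widehat f,\varphi\rangle$ is a $U$-statistic with a square integrable kernel $h$. We modify it in four steps, none of which increases $\E(\widehat\theta-\theta)^2$.

First, given the design, project on the linear span of $\theta,\eta_1,\dots,\eta_n$. Since $h(Z_S)$ is a function of the Gaussian vector $(Y_i)_{i\in S}$, its projection is $\sum_{i\in S}c_iY_i$, with coefficients depending only on $(X_i)_{i\in S}$. Second, take the conditional expectation given $(\varepsilon,\theta,\eta)$. The coefficients then depend only on $(\varepsilon_i)_{i\in S}$. Third, delete the terms with $\varepsilon_i=0$, which are pure noise. Fourth, average over the permutations of the sample.

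The result is $L^{-1/2}Q(B)\sum_i\varepsilon_iY_i$ with $\deg Q<k$, and its Bayes risk is $\tau b(Q)+\sigma^2v(Q)$. Hence
\begin{equation}\label{support}
\tau b+\sigma^2v\ge\inf_Q\big(\tau b(Q)+\sigma^2v(Q)\big)\qquad\text{for all }\tau>0 .
\end{equation}
Let $\mathcal C\subset[0,\infty)^2$ be the set of pairs that dominate some $(b(Q),v(Q))$. It is convex. It is also closed, because $v$ is a positive definite quadratic form in $Q$ when $k\le n$. If $(b,v)\notin\mathcal C$, a linear form with nonnegative coefficients separates it strictly from $\mathcal C$. We may increase both coefficients slightly so that they are positive. This contradicts \eqref{support}.

(c) Let $G$ have degree at most $k$ on $\{0,1\}^n$, with $G(0)=1$. By the Cauchy--Schwarz inequality,
\[
1=\Big(\sum_{|S|\le k}G_S(-p)^{|S|}\Big)^2\le\E(G^2)\sum_{j=0}^k\binom nj\Big(\frac p{1-p}\Big)^j .
\]
Equality holds when $G_S$ is proportional to $(p-1)^{-|S|}$. This $G$ is symmetric, so it has the form $1-BQ(B)$ with $\deg Q<k$. Part (a) gives the upper bound in \eqref{exact}.

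Conversely, in the one-cell space, let $\widehat\theta_\pm$ be the values of $\langle\widehat f,\varphi\rangle$ when $f=\pm\varphi$. The function $G(\varepsilon)=1-\frac12\E(\widehat\theta_+-\widehat\theta_-\mid\varepsilon)$ has degree at most $k$. It satisfies $G(0)=1$, since the two data sets coincide when no point falls in $E$. By Jensen's inequality, the maximal risk is at least $\E(G^2)$.
\end{proof}

For $k=n$, the value \eqref{exact} is $(1-1/L)^n$, the rate of the randomized Kaczmarz method \cite{SV}. The case $k=n$ also controls the Tikhonov scheme over $V$, which inverts $\widehat\Sigma+\lambda I_N$ with $\widehat\Sigma=\frac1n\sum_i\varphi(X_i)\varphi(X_i)^T$. The expected inverse of this matrix governs the risk of least squares and ridge regression \cite{Mourtada,MR}. For a general covariance, a trace bound with the factor $1+L/(n\lambda)$ is given in \cite{MR}. In our setting, the following matrix bound is the best possible.

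\begin{proposition}\label{Prop2}
Under \eqref{leverage}, for every $n\ge1$ and $\lambda>0$,
\[
\E\big(\widehat\Sigma+\lambda I_N\big)^{-1}\preceq\E\Big(\frac1{\lambda+LB/n}\Big)I_N,\qquad B\sim\mathrm{Binomial}(n,1/L).
\]
Equality holds for the one-cell space.
\end{proposition}

\begin{proof}
Let $\mu=n\lambda/L$ and $\psi_i=\sqrt p\,\varphi(X_i)$, so that $A_i=\psi_i\psi_i^T$. For a unit vector $u$,
\[
\mu\,u^T\Big(\mu I_N+\sum_iA_i\Big)^{-1}u=\min_{c\in\mathbb R^n}\Big\{\Big|u-\sum_ic_i\psi_i\Big|^2+\mu|c|^2\Big\}.
\]
Choose $Q$ of degree less than $n$ with $Q(m)=1/(\mu+m)$ for $1\le m\le n$, and take $c_i=\psi_i^T\widetilde G_iu$. The transpose of \eqref{lift} gives $u-\sum_ic_i\psi_i=\widetilde Hu$. Also, $\E c_i^2=p\,\E|\widetilde G_iu|^2$. By Lemma~\ref{Lem4}, the expectation of the minimum is at most
\[
\E\Big(\frac{\mu^2}{(\mu+B)^2}+\frac{\mu B}{(\mu+B)^2}\Big)=\E\frac{\mu}{\mu+B}.
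\]
Since $\widehat\Sigma=(L/n)\sum_iA_i$, this is the stated inequality. In the one-cell space, $\widehat\Sigma=LB/n$.
\end{proof}

The bound \eqref{exact} is $O((L/n)^k)$ for fixed $k$. The next proposition shows that the power $k$ is optimal for every space of dimension greater than $k$, and it applies this to the bandlimited functions studied in \cite{BDK}.

\begin{proposition}\label{Prop3}
Let $\sigma=0$.
\begin{enumerate}
\item[(a)] For any $\rho$, any $V$ of dimension $N$ and $k\le m\le\min(n,N)$, every estimator of order $k$ has maximal risk at least $(1-m/N)\binom mk/\binom nk$ on the unit ball of $V$.
\item[(b)] Let $\rho$ be uniform on $I$, and let $\pi k\le c\le n$. Consider the restrictions to $I$ of the $c$-bandlimited functions with $L^2(\mathbb R)$ norm at most one. For every $0<\delta<1$, the minimax risk of order $k$ over this class lies between $C_k^{-1}(c/n)^k$ and $C_{k,\delta}\,(c/n)^{k(1-\delta)}$.
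\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\widehat f=U_nh$, and draw $f$ uniformly on the unit sphere of $V$. The functions of $V$ that vanish at $X_1,\dots,X_m$ form a subspace of dimension at least $N-m$. Changing the sign of the component of $f$ in this subspace preserves the prior and the first $m$ observations. Hence $\E\|U_mh-f\|^2\ge1-m/N$. It remains to apply \eqref{U2} to $h-f$, for each $f$.

(b) By \cite{Landau}, the first $N=\lfloor2c/\pi\rfloor$ eigenvalues of the Sinc kernel operator on $I$ are at least $1/2$. So the class contains the ball of radius $1/2$ in the span of the first $N$ prolate spheroidal wave functions. Part (a) with $m=\lfloor N/2\rfloor$ gives the lower bound. For the upper bound, take all the cut-offs in Proposition~\ref{Prop1} equal to $M=c(n/c)^\delta$, and take $D\ge k/(2\delta)$. By \eqref{jackson}, the risk is at most a constant times $(M/n)^k+(c/M)^{2D}\le2(c/n)^{k(1-\delta)}$.
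\end{proof}

\section{Numerical examples}\label{examples}

The values in this section are evaluations of the formulas proved above. They are not simulations.

\medskip
\noindent{\bf Example 1:} Table~\ref{table1} lists the exponents $e_k(s)$ up to the first order at which the unrestricted exponent $2s$ is reached. For $k\le3$, formula \eqref{exponent} reduces to $\min\{2s,\,2ks/(2s+1)\}$. This pattern stops at order four, where $e_4(s)=4-2/s$ for $s>1$.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccccccc}\hline
$k$&1&2&3&4&5&6&7&8&9\\ \hline
$s=1/2$&$1/2$&$\mathbf 1$&&&&&&&\\
$s=1$&$2/3$&$4/3$&$\mathbf 2$&&&&&&\\
$s=2$&$4/5$&$8/5$&$12/5$&$3$&$7/2$&$\mathbf 4$&&&\\
$s=3$&$6/7$&$12/7$&$18/7$&$10/3$&$4$&$14/3$&$26/5$&$28/5$&$\mathbf 6$\\ \hline
\end{tabular}
\caption{The exponent $e_k(s)$ of the noiseless minimax risk of order $k$.}\label{table1}
\end{table}

\noindent{\bf Example 2:} Let $V$ be the space of trigonometric polynomials of period $2$ and degree at most $10$, so that $N=L=21$ for the uniform design. With $n=1000$ exact observations and $\|f\|\le1$, Theorem~\ref{Thm2} guarantees mean squared errors of at most $1.97\times10^{-2}$, $7.70\times10^{-4}$ and $4.54\times10^{-5}$ at orders $1$, $2$ and $3$ respectively.

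\end{document}
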